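# A Short Proof that Pflug's Diagnostic Fails for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pflug's diagnostic reduces the step size $\gamma$ of Stochastic Gradient Descent when the average inner product of consecutive gradients turns negative. Pesme, Dieuleveut and Flammarion (2020) found that, on quadratic objectives, the sign of this average after a restart is asymptotically a fair coin for $O(\gamma^{-\alpha})$ iterations, $\alpha<2$. We give a one-page proof. The gradient part of the statistic telescopes into the decrease of the loss, and the pure-noise part obeys the central limit theorem. The proof uses only second moments, needs no symmetry when the number of iterations diverges, and shows that the exponent $2$ is sharp. For a bounded number of iterations, we prove the result under the hypothesis that the original proof uses, and show by a counterexample that the hypothesis printed in the original statement is too weak.

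## 1 Introduction

Choosing the step size is one of the main practical difficulties of Stochastic Gradient Descent (SGD). With a constant step size $\gamma$, the iterates approach the optimum for about $1/\gamma$ iterations and then fluctuate at a distance of order $\sqrt\gamma$ from it (Dieuleveut et al., 2020). It is natural to reduce the step size at that moment, an operation called a *restart*. This requires a test that recognizes the moment from the trajectory.

A classical test goes back to Pflug (1983) and was revisited by Chee and Toulis (2018). It restarts when the running average $S_n$ of the inner products of consecutive stochastic gradients becomes negative. Other tests monitor relations that hold at stationarity (Yaida, 2019; Lang et al., 2019; Zhang et al., 2020) or the distance between two coupled runs (Li and Xie, 2025).

The main theoretical result of Pesme et al. (2020), their Proposition 13, is that Pflug's test fails on quadratic functions: after a restart, $\mathbb P(S_n\le0)\to1/2$ for $n=O(\gamma^{-\alpha})$ and $\alpha<2$. Theirs is the only proof we know. It isolates a pure-noise term and splits the remainder into four sums. These are bounded in $L^2$ using closed forms for the iterates, a fourth-moment bound for the stationary distribution and a four-index expansion. The argument ends with a symmetry lemma and the Paley–Zygmund inequality.

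We keep their pure-noise term and replace the rest with the descent lemma, which is an equality for quadratic functions. The expectation of this equality at stationarity is the second fluctuation-dissipation relation of Yaida (2019); see also Zhang et al. (2020). We sum it along the trajectory instead.

Our contributions are these:

- We prove the failure of Pflug's test from a telescoping identity, a scalar recursion and the central limit theorem for i.i.d. variables. The proof covers every diverging horizon $n=o(\gamma^{-2})$, without symmetry, fourth moments or strong convexity.
- We prove the result for bounded horizons under the condition used in the original proof. Under the printed condition alone, we show that the limit can be $7/16$.
- We obtain the exact limit when $n$ is of order $\gamma^{-2}$ or larger.

Section 2 fixes the setting, Section 3 presents the main result, and Section 4 shows where it stops being true. Appendix A contains the whole proof of the main result.

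## 2 Preliminaries

We use the model of Pesme et al. (2020).

**Assumption 1 (Quadratic objective with additive noise).** *We have $f(\theta)=\frac12\theta^\top H\theta$ on $\mathbb R^d$, with $H$ symmetric positive semi-definite. The noise vectors $(\xi_k)_{k\ge1}$ are i.i.d. and centred, with finite covariance $C\neq0$.*

The SGD recursion and Pflug's statistic are
$$
g_k=H\theta_{k-1}+\xi_k,\qquad \theta_k=\theta_{k-1}-\gamma g_k,\qquad S_n=\frac1n\sum_{k=1}^n\langle g_k,g_{k+1}\rangle .
$$
To model a restart, fix $r\in(0,1]$ and let $\gamma=r\gamma_{\rm old}$. The point $\theta_0$ is independent of the noise and is drawn from any stationary distribution $\pi_{\gamma_{\rm old}}$ of SGD with step size $\gamma_{\rm old}$. All limits are taken as $\gamma\to0$, so we assume $\gamma_{\rm old}L\le1$, where $L$ is the largest eigenvalue of $H$. We write
$$
\sigma^2=\operatorname{Tr}C,\qquad \tau=\operatorname{Tr}(HC),\qquad s^2=\operatorname{Tr}(C^2)>0,\qquad X_n=\sum_{k=1}^n\langle\xi_k,\xi_{k+1}\rangle .
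$$
The next condition is needed only for horizons that do not tend to infinity.

**Assumption 2 (Fair sign at horizon $n$).** $\mathbb P(X_n<0)=\mathbb P(X_n>0)=1/2$.

It holds for every $n$ if the noise is symmetric and has a density. Indeed, negating $\xi_2,\xi_4,\dots$ negates $X_n$, and given $\xi_1,\dots,\xi_n$ the event $X_n=0$ confines $\xi_{n+1}$ to a hyperplane.

Assumption 11 of Pesme et al. (2020) says that $X_1$ is symmetric with no atom at $0$, which in particular gives $C\ne0$. Their proof, in their Appendix C.2, uses these two properties for $X_n$ itself, and together they imply Assumption 2. Section 4.2 shows that this difference matters.

## 3 Failure of Pflug's test

### 3.1 A telescoping decomposition

Pflug's statistic is meant to be positive while the loss decreases. The following lemma shows exactly how the decrease enters.

**Lemma 3.** *Under Assumption 1, for every $n\ge1$,*
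$$
nS_n=X_n+\underbrace{\frac{f(\theta_0)-f(\theta_n)}{\gamma}}_{D_n}-\gamma\underbrace{\sum_{k=1}^nf(g_k)}_{Q_n}+\underbrace{\sum_{k=1}^n\langle H\theta_{k-1},\xi_{k+1}\rangle}_{M_n}, \tag{1}
$$
*and*
$$
\mathbb E|D_n|\le\frac{\sigma^2}{r},\qquad \mathbb E|Q_n|\le n\tau,\qquad \mathbb E M_n^2\le\frac{n\gamma\sigma^2\tau}{r}. \tag{2}
$$

At a restart the loss is already $O(\gamma)$. The progress term $D_n$ is therefore $O(1)$ over the entire transient phase, while the noise $X_n$ has size $\sqrt n$.

### 3.2 The sign of the statistic

**Proposition 4 (Main result).** *Under Assumption 1, let $n_\gamma=o(\gamma^{-2})$ be positive integers, for instance $n_\gamma=O(\gamma^{-\alpha})$ with $0\le\alpha<2$. If $n_\gamma\to\infty$, then*
$$
\lim_{\gamma\to0}\mathbb P(S_{n_\gamma}\le0)=\frac12 .
$$
*If $n_\gamma\not\to\infty$, the same limit holds provided Assumption 2 holds at each value that $n_\gamma$ takes for arbitrarily small $\gamma$.*

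*Sketch of proof.* After division by $\sqrt n$, the last three terms of (1) have sizes $1/\sqrt n$, $\gamma\sqrt n$ and $\sqrt\gamma$. The first converges to a centred Gaussian. For fixed $n$, each $g_k$ converges to $\xi_k$. Appendix A proves Lemma 3 and Proposition 4 in full. $\square$

Some comments follow.

- The transient phase lasts $\Theta(1/\gamma)$ iterations. After any diverging burn-in of length $o(1/\gamma)$, the very first test therefore triggers a premature restart with probability close to $1/2$.
- The value $r=1$ is allowed. The limit is the same whether or not the chain starts at stationarity.
- The proof also repairs a step of the original one. Lemma 12 of Pesme et al. (2020) states that $\operatorname{Var}((X_n/n)^2)=O(n^{-3})$, which is what makes their Paley–Zygmund bound tend to $1$. This estimate would force $X_n^2/n\to s^2$ in probability, contradicting the Gaussian limit of $X_n/\sqrt n$.

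## 4 Sharpness of the result

Neither result of this section is needed for Proposition 4.

### 4.1 Long horizons

When $n$ reaches $\gamma^{-2}$, the term $\gamma Q_n$ in (1) competes with the noise. Let $\Phi$ be the standard normal distribution function.

**Proposition 5.** *Under Assumption 1, if $\tau>0$ and $\gamma\sqrt{n_\gamma}\to c\in(0,\infty]$, then*
$$
\lim_{\gamma\to0}\mathbb P(S_{n_\gamma}\le0)=\Phi\Big(\frac{c\,\tau}{2s}\Big)>\frac12 .
$$

See Appendix B.1 for the proof. In particular, $o(\gamma^{-2})$ cannot be replaced by $O(\gamma^{-2})$ in Proposition 4.

### 4.2 Bounded horizons

If $X_n$ vanishes with positive probability, lower-order terms decide the sign of $S_n$, and they can be biased.

**Proposition 6.** *Let $d=1$, $H=1$, and let the $\xi_k$ be uniform on $\{-1,1\}$. Then $X_1$ is symmetric with no atom at $0$, but for every $r\in(0,1]$,*
$$
\lim_{\gamma\to0}\mathbb P(S_4\le0)=\frac7{16}.
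$$

The computation is in Appendix B.2. Two points clarify the role of Assumption 2.

- The example satisfies the printed hypotheses of Proposition 13 of Pesme et al. (2020). Read literally, that statement is false for bounded horizons, so some further condition is unavoidable there.
- For fixed $n$ with $\mathbb P(X_n=0)=0$, Appendix A.3 gives $\mathbb P(S_n\le0)\to\mathbb P(X_n<0)$. In that case Assumption 2 is necessary as well as sufficient.

## Conclusion

On a quadratic objective, Pflug's statistic contains the decrease of the loss as a telescoping sum. After a restart this sum is too small to be seen against the noise. This gives a short proof that the test fails and locates the threshold at $n\asymp\gamma^{-2}$. A natural next step is to treat non-quadratic objectives and multiplicative noise, where the identity acquires remainder terms.

## Organization of the Appendix

1. Appendix A proves Lemma 3 and Proposition 4. It uses no result from the literature on SGD.
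2. Appendix B proves Propositions 5 and 6.

## A Proof of the main result

### A.1 Proof of Lemma 3

**The identity.** Since $f$ is quadratic and $\theta_{k-1}=\theta_k+\gamma g_k$,
$$
f(\theta_{k-1})=f(\theta_k)+\gamma\langle g_k,H\theta_k\rangle+\gamma^2f(g_k).
$$
Hence $\sum_{k=1}^n\langle g_k,H\theta_k\rangle=D_n-\gamma Q_n$. Also $\sum_{k=1}^n\langle g_k,\xi_{k+1}\rangle=M_n+X_n$. Adding these two equalities gives (1).

**The iterates stay small.** We claim that for all $k\ge0$,
$$
\mathbb Ef(\theta_k)\le\tfrac12\gamma_{\rm old}\,\sigma^2,\qquad \mathbb E\|H\theta_k\|^2\le\gamma_{\rm old}\,\tau . \tag{3}
$$
Work in an orthonormal eigenbasis of $H$. Let $x$ be a coordinate of the iterate, with eigenvalue $\lambda>0$ and noise variance $v$. It suffices to show $\lambda\,\mathbb Ex^2\le\gamma_{\rm old}v$, since (3) then follows by summing over coordinates with weights $\frac12$ and $\lambda$. An SGD step $x\mapsto x'$ of any size $h\le\gamma_{\rm old}$ preserves this bound, because $h\lambda\le1$ and
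$$
\lambda\,\mathbb Ex'^2=(1-h\lambda)^2\lambda\,\mathbb Ex^2+h^2\lambda v\le(1-h\lambda)\gamma_{\rm old}v+h\lambda\,\gamma_{\rm old}v=\gamma_{\rm old}v .
$$
It remains to check the bound under $\pi_{\gamma_{\rm old}}$. Run this coordinate twice, with step size $\gamma_{\rm old}$ and the same noise: a copy $y_j$ started at $0$ and a stationary copy $z_j$. Every $y_j$ satisfies the bound, and $z_j-y_j=(1-\gamma_{\rm old}\lambda)^jz_0\to0$. So $y_j$ converges in law to $z_0$, which satisfies the bound by Fatou's lemma.

**The three bounds.** Since $f\ge0$, (3) gives $\mathbb E|D_n|\le\gamma_{\rm old}\sigma^2/\gamma=\sigma^2/r$. Since $\xi_k$ is centred and independent of $\theta_{k-1}$,
$$
\mathbb Ef(g_k)=\mathbb Ef(H\theta_{k-1})+\mathbb Ef(\xi_k)\le\tfrac12L\gamma_{\rm old}\tau+\tfrac12\tau\le\tau .
$$
Finally, the terms of $M_n$ are orthogonal, because $\xi_{k+1}$ is centred and independent of $(\theta_0,\xi_1,\dots,\xi_k)$. Each has second moment at most $\sigma^2\,\mathbb E\|H\theta_{k-1}\|^2\le\sigma^2\tau\gamma/r$. This proves (2). $\square$

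### A.2 The noise term

The next lemma is a special case of the central limit theorem for $m$-dependent sequences (Hoeffding and Robbins, 1948; Diananda, 1955). For completeness we include the classical blocking proof.

**Lemma 7.** *Under Assumption 1, $X_n/\sqrt n$ converges in law to $\mathcal N(0,s^2)$ as $n\to\infty$.*

*Proof.* The terms $\langle\xi_k,\xi_{k+1}\rangle$ are centred and orthogonal, with variance $s^2$. Fix $m\ge2$ and delete the terms with $m\mid k$ or $k>m\lfloor n/m\rfloor$. The remaining terms form $\lfloor n/m\rfloor$ i.i.d. block sums of variance $(m-1)s^2$. The sum of the deleted terms has variance at most $(n/m+m)s^2$. The i.i.d. central limit theorem and the inequality $|e^{ia}-e^{ib}|\le|a-b|$ give, for every $t\in\mathbb R$,
$$
\limsup_{n\to\infty}\Big|\mathbb Ee^{itX_n/\sqrt n}-e^{-(1-1/m)s^2t^2/2}\Big|\le\frac{|t|s}{\sqrt m}.
$$
Let $m\to\infty$. $\square$

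### A.3 Proof of Proposition 4

Every sequence of step sizes tending to $0$ has a subsequence along which $n=n_\gamma$ either tends to infinity or is constant. It suffices to treat these two cases.

**Diverging horizon.** By Lemma 3 and $n=o(\gamma^{-2})$,
$$
\mathbb E\Big|\sqrt n\,S_n-\frac{X_n}{\sqrt n}\Big|\le\frac{\sigma^2}{r\sqrt n}+\tau\gamma\sqrt n+\sigma\sqrt{\frac{\tau\gamma}{r}}\longrightarrow0 .
$$
By Lemma 7, $\sqrt n\,S_n$ converges in law to $\mathcal N(0,s^2)$. Since $s>0$, we get $\mathbb P(S_n\le0)\to1/2$.

**Constant horizon.** By (3), $g_k-\xi_k=H\theta_{k-1}\to0$ in $L^2$ for each $k$, so $nS_n$ converges in law to $X_n$. Whenever $\mathbb P(X_n=0)=0$, it follows that $\mathbb P(S_n\le0)\to\mathbb P(X_n<0)$. Under Assumption 2 this applies and the limit is $1/2$. $\square$

## B Proofs of the sharpness results

### B.1 Proof of Proposition 5

Here $n=n_\gamma\to\infty$. Expanding $f(\xi_k+H\theta_{k-1})$ and using (3), we have, uniformly in $k$,
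$$
\mathbb E|f(g_k)-f(\xi_k)|\le\tfrac12L\gamma_{\rm old}\tau+L\sigma\sqrt{\gamma_{\rm old}\tau}\longrightarrow0 .
$$
The law of large numbers for the $f(\xi_k)$ then gives $Q_n/n\to\tau/2$ in probability. By (1), $S_n\le0$ if and only if
$$
\frac{X_n+D_n+M_n}{\sqrt n}\le\gamma\sqrt n\cdot\frac{Q_n}{n}.
$$
The left side converges in law to $\mathcal N(0,s^2)$, by (2) and Lemma 7. The right side converges in probability to $c\tau/2\in(0,\infty]$. $\square$

### B.2 Proof of Proposition 6

**The starting point.** Put $h=\gamma_{\rm old}$. The stationary distribution is the law of $h\sum_{j\ge0}(1-h)^j\xi'_j$, where the $\xi'_j$ are independent uniform signs. So $\theta_0/\sqrt h$ has characteristic function $\prod_{j\ge0}\cos\big(t\sqrt h(1-h)^j\big)$. The arguments of the cosines tend to $0$ uniformly in $j$, and their squares sum to $t^2/(2-h)$. The product therefore tends to $e^{-t^2/4}$, and $\theta_0/\sqrt\gamma$ converges in law to $\mathcal N(0,1/(2r))$.

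**Expansion of the statistic.** Condition on $(\xi_1,\dots,\xi_5)$, which is independent of $\theta_0$. Let $W_k=\xi_1+\dots+\xi_k$ and $W_0=0$. For $k\le5$ we have $g_k=\xi_k+O_{\mathbb P}(\sqrt\gamma)$, and so
$$
g_k=\xi_k+\theta_0-\gamma\sum_{j<k}g_j=\xi_k+\theta_0-\gamma W_{k-1}+O_{\mathbb P}(\gamma^{3/2}).
$$
Consequently
$$
4S_4=X_4+A\theta_0+4\theta_0^2-\gamma B+O_{\mathbb P}(\gamma^{3/2}),
$$
where $A=\sum_{k=1}^4(\xi_k+\xi_{k+1})$ and $B=\sum_{k=1}^4\xi_kW_k+\sum_{k=1}^4\xi_{k+1}W_{k-1}$.

**Counting the sign patterns.** The four products $\xi_k\xi_{k+1}$ are independent uniform signs, giving $16$ equally likely patterns. When $X_4=0$, exactly two products equal $+1$, say at indices $i<j$. Then $A=2(\xi_i+\xi_j)$ and $\xi_j=(-1)^{j-i-1}\xi_i$, so $A=0$ exactly when $j-i=2$. There are four cases.

- Five patterns have $X_4<0$. The conditional probability of $S_4\le0$ tends to $1$.
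- Five patterns have $X_4>0$. It tends to $0$.
- Four patterns have $X_4=0$ and $A\ne0$. Then $4S_4=A\theta_0+O_{\mathbb P}(\gamma)$, and it tends to $1/2$.
- Two patterns have $X_4=A=0$. They correspond to $(\xi_1,\dots,\xi_5)=\pm(1,1,-1,-1,1)$ and $\pm(1,-1,-1,1,1)$. In each case $B=2-2=0$. Then $4S_4=4\theta_0^2+O_{\mathbb P}(\gamma^{3/2})$, and it tends to $0$.

The limit is $\frac5{16}+\frac12\cdot\frac4{16}=\frac7{16}$. $\square$
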